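\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}

\begin{document}

\title{\bf One Relative Abundance Determines a Stochastic Generalized Lotka--Volterra Community}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic generalized Lotka--Volterra (SGLV) equations are fitted to microbiome time series to learn which species interact. Their statistical theory assumes that the absolute abundance of every species is recorded at short intervals. Real studies record the proportions of a few aggregated taxa at long intervals. We prove that such data still identify the model. The law of the relative abundance of a single taxon, followed through time, determines the number of species that influence it, directly or indirectly. It also determines all their growth rates, noise intensities and interaction coefficients, up to labels and units. These species need not be separated by the assay, or even sequenced. The result is global, and it holds at every parameter value satisfying the stability conditions under which the model was proposed. One read per sample suffices, and the sampling gaps may be arbitrarily long if they are slightly irregular. We construct an estimator that recovers the number of species and converges at a polynomial rate, which is $n^{-1/2}$ for almost every parameter value. An example shows that independence of the environmental noises cannot be dropped.
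\end{abstract}

\section{Introduction}

Longitudinal microbiome studies aim to find out how the members of a community affect one another. The generalized Lotka--Volterra equations are the usual model for this purpose \citep{stein,fisher}. \citet{xu} studied a stochastic version, the SGLV model, in which each growth rate is perturbed by its own Brownian motion. They obtained consistent and asymptotically normal estimators when all abundances are observed and the sampling gaps tend to zero.

Their application shows how far real data are from this setting. They replaced abundances by proportions, because sequencing does not measure total biomass. They merged taxa into families, kept five of 107 families, and used samples taken one to nine days apart. Each of the first three steps hides part of the state, and the observed process is in general no longer Markov. It is therefore unclear whether such data determine the interactions at all, however long the study runs.

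Earlier work treats parts of this question. For the deterministic equations, \citet{remien} found that the relative abundances of all species carry information on relative interaction strengths, but not on their scale. \citet{li} and \citet{joseph} developed fitting methods for compositional data. For the stochastic equations, \citet{capitan} showed that the stationary distribution need not determine the interactions, and recovered them from short-lag covariances when all absolute abundances are observed. The closest work on hidden species is that of \citet{browning}. They used moment recurrences to find identifiable parameter combinations in partially observed linear models and in some two-dimensional nonlinear ones, including a simplified Lotka--Volterra model. For a stationary two-dimensional Ornstein--Uhlenbeck process, they showed that one coordinate reveals the trace and determinant of the drift matrix but none of its entries. The embedding theorem of \citet{takens} suggests that one signal may be enough for a nonlinear system. However, it concerns deterministic dynamics and a generic observable, and a relative abundance is a very special observable.

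We obtain three results. First, the law of one relative abundance process determines the whole SGLV community that influences it. The competing model may have any number of species, and neither model is assumed generic. In particular, sparse networks and species with identical parameters are covered. Second, the conclusion survives sampling with one read per specimen and with random gaps that are bounded away from zero. Third, a minimum distance estimator recovers the community from such data, at the parametric rate for almost every parameter value. To our knowledge, this is the first global identifiability theorem for the SGLV model with an unknown number of hidden species.

The proof studies the algebra generated by the generator of the diffusion and multiplication by the observable. Products of transition and observation operators go back to \citet{blackwell}, and their commutators to the estimation algebras of nonlinear filtering \citep{brockett}. The new step is to show that this algebra contains enough multiplication operators to reach every hidden species, and that they correspond in any two models with the same observed law.

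Section~2 sets out the model and the estimator, and Section~3 states the theorems. Section~4 discusses their meaning for data and gives the counterexample. Section~5 lists open problems. Proofs are in Appendices~A and~B.

\section{Methodology}

We write $\R^N_+=(0,\infty)^N$, $e_1,\dots,e_N$ for the coordinate vectors, $x^c=\prod_kx_k^{c_k}$ and $\pi(f)=\int f\,d\pi$. Derivatives are taken in the variables $u_k=\log x_k$, so $\partial_k=x_k\,\partial/\partial x_k$ and $\nabla=(\partial_1,\dots,\partial_N)^\T$. In inequalities, $C$ and $c$ are positive constants that may vary.

\subsection{Model}

The SGLV model for $N$ species is
\begin{equation}\label{sglv}
dx_k(t)=x_k(t)\Big\{r_k+\sum_{l=1}^Na_{kl}x_l(t)\Big\}dt+\sigma_kx_k(t)\,dB_k(t),\qquad k=1,\dots,N,
\end{equation}
with independent standard Brownian motions $B_k$. Put $s_k=\sigma_k^2$, $\Sigma={\rm diag}(s_k)$, $R_k=r_k-s_k/2$, $A=(a_{kl})$ and $b(x)=R+Ax$. The generator and its carr\'e du champ are
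\[
\cL=\frac12\sum_ks_k\partial_k^2+\sum_kb_k\partial_k,\qquad \Gamma(f,g)=\sum_ks_k\,\partial_kf\,\partial_kg .
\]

Let $x_0\equiv1$ be a reference of constant abundance, such as a spike-in, and put $e_0=0$ and $s_0=0$. The \emph{readout} is
\begin{equation}\label{readout}
Y(t)=\frac{\sum_{k\in I}x_k(t)}{\sum_{k\in S}x_k(t)},\qquad \emptyset\ne I\subsetneq S\subseteq\{0,1,\dots,N\}.
\end{equation}
Here $S$ is the set of sequenced species and $I$ is the taxon being followed. The choice $S=\{1,\dots,N\}$ gives the proportion of a species or a family. The choice $S=\{1,2\}$ is equivalent to one log-ratio, and $S=\{0,1\}$ to one absolute abundance. Unknown species-specific sequencing efficiencies are absorbed into the units of the $x_k$. A \emph{model} is a tuple $\theta=(N,I,S,R,A,s)$, all of whose entries are unknown.

There are three obvious ambiguities. The first concerns species that cannot affect $Y$. Call $l\ge1$ \emph{upstream} if $l\in S$, or, recursively, if $a_{kl}\ne0$ for some upstream $k$. The upstream species form an autonomous SGLV system, so we delete all others. The second concerns units. Replacing $x_l$ by $x_l/\chi_l$, with $\chi_l>0$, multiplies column $l$ of $A$ by $\chi_l$. It leaves $Y$ unchanged if $\chi$ is constant on $S$, where $\chi_0=1$. We fix these units by requiring
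\begin{equation}\label{units}
a_{kk}=-1\ \text{ for }k\notin S,\qquad \sum_{k\in S}a_{kk}=-1\ \text{ if }0\notin S .
\end{equation}
The third ambiguity is \emph{relabelling}, that is, permuting the indices $1,\dots,N$.

\subsection{Solution Properties}

\begin{assumption}\label{A1}
All $s_k>0$, and there are $d_1,\dots,d_N,\kappa>0$ such that $\sum_{k,l}d_ka_{kl}z_kz_l\le-\kappa\|z\|^2$ for all $z\in\R^N$.
\end{assumption}

\begin{assumption}\label{A2}
The vector $\tilde x=-A^{-1}R$ lies in $\R^N_+$.
\end{assumption}

\begin{assumption}\label{A3}
Either $0\in S$, or $|a_{lk}|\ne|a_{kk}|$ for at least one pair of distinct $k,l\in S$.
\end{assumption}

Assumption~\ref{A1} is Volterra--Lyapunov stability. Under it, Assumption~\ref{A2} is necessary and sufficient for stationary coexistence \citep[Theorem~2]{ramirez}. All three follow from Assumptions 1, 3 and 4 of \citet{xu}. Indeed, those include $s_k>0$ and $\tilde x\in\R_+^N$, and they give positive weights with
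\[
-2d_ka_{kk}>\sum_{l\ne k}(d_k|a_{kl}|+d_l|a_{lk}|).
\]
This implies Assumption~\ref{A1} by diagonal dominance. It also gives $a_{kk}a_{ll}>|a_{kl}a_{lk}|$ for $k\ne l$, and hence Assumption~\ref{A3}.

Deleting species that are not upstream and changing units both preserve the assumptions. Let $\Theta$ be the set of models that satisfy Assumptions \ref{A1}--\ref{A3} and \eqref{units}, and in which every species is upstream. For each \emph{type} $(N,I,S)$, these models form an open subset of an affine space.

\begin{proposition}\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, solutions of \eqref{sglv} started in $\R_+^N$ remain there, and there is a unique stationary law $\pi$ on $\R^N_+$. It has a density and finite moments of all orders. The transition kernel satisfies
\[
\|P_t(x,\cdot)-\pi\|_{\rm TV}\le e^{-ct}h(x),\qquad \pi(h)<\infty,
\]
where $h$ is bounded on compact subsets of $\R^N_+$. These bounds and the constant $c$ are locally uniform in $(R,A,s)$.
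\end{proposition}

For fixed parameters, exponential ergodicity is due to \citet{hening} and \citet{ramirez}. We adapt their argument because we need the uniformity. From now on $x(t)$ is stationary. For $m\ge0$ define
\[
\Psi_m(\theta;\delta)=E_\theta\{Y(0)Y(\delta_1)\cdots Y(\delta_1+\dots+\delta_m)\},\qquad\delta\in\R_+^m .
\]

\begin{proposition}\label{P2}
On each type, $\Psi_m$ is jointly real analytic in $(R,A,s,\delta)$.
\end{proposition}

\subsection{Parameter Estimation}

Specimens are collected at times $0=t_0<\dots<t_n$, with gaps $\Delta_i=t_i-t_{i-1}$. Specimen $i$ yields one number $Z_i$.

\begin{assumption}\label{A4}
The gaps are independent of $x$ and of each other. They have a known common law $G$ on $(0,\infty)$, whose support has an accumulation point in $(0,\infty)$. Given $x$ and the gaps, the $Z_i$ are independent, lie in $[0,1]$ and have means $Y(t_i)$.
\end{assumption}

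For example, $G$ may be uniform on any interval, however short and however far from zero. The variable $Z_i$ may be the fraction of reads assigned to the taxon, at any depth and with any overdispersion. It may also be the indicator that a single read comes from the taxon. Random sampling times are a known aid to identifying Markov processes \citep{duffie}.

List all closed boxes with rational corners in the spaces $\R_+^m$, $m\ge0$, as $Q_j\subset\R_+^{m_j}$, in an order such that $m_j\le j$. Put
\begin{align*}
\hat\mu_j&=\frac1n\sum_{i=0}^{n-m_j}Z_i\cdots Z_{i+m_j}\,1\{(\Delta_{i+1},\dots,\Delta_{i+m_j})\in Q_j\},\\
\mu_j(\theta)&=\int_{Q_j}\Psi_{m_j}(\theta;\delta)\,G^{\otimes m_j}(d\delta),\qquad
\rho_n(\theta)=\sum_{j\ge1}2^{-j}|\hat\mu_j-\mu_j(\theta)| .
\end{align*}
Next list, as $\mathcal K_1,\mathcal K_2,\dots$, all closed boxes contained in $\Theta$ that have rational corners in the free coordinates of their type. Take the first box on which $\min\rho_n\le n^{-1/4}$, and let $\hat\theta_n$ be a measurable minimizer of $\rho_n$ on it. If there is no such box, let $\hat\theta_n$ be any fixed model.

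\section{Identifiability and Asymptotic Theory}

Our main result is the following.

\begin{theorem}\label{T1}
Let $\theta,\theta'\in\Theta$, with possibly different numbers of species. If their stationary readout processes have the same law, then $\theta'$ is a relabelling of $\theta$.
\end{theorem}

\begin{corollary}\label{C1}
Under Assumptions \ref{A1}--\ref{A3}, the law of $Y$ determines the number of upstream species. Up to relabelling, it determines which of them lie in $I$ and in $S$, and the values of $r_k$, $\sigma_k^2$ and $a_{kl}/|a_{ll}|$ for all of them. In particular it determines their signed, directed interaction network. If $S=\{1,\dots,N\}$, it determines $A$ up to relabelling and one positive factor.
\end{corollary}

The corollary restates the theorem without the normalization \eqref{units}.

\begin{remark}
The mechanism is easiest to see when $x_1$ is observed. The drift of $\log x_1$ contains the hidden signal $\sum_{l\ne1}a_{1l}x_l$. Its quadratic variation grows at the rate $\sum_{l\ne1}s_la_{1l}^2x_l^2$, in which no two species can cancel. Multiplication by this function turns out to be a noncommutative polynomial in $\cL$ and $x_1^{\pm1}$, even when $x_1$ feeds back on the hidden species. Its moments are therefore determined by the law of the process $x_1$, and it can be used as a second observable. Repeating the construction reaches every upstream species. In an Ornstein--Uhlenbeck model the corresponding rate is constant, and the construction stops at once.
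\end{remark}

\begin{theorem}\label{T2}
Let Assumption~\ref{A4} hold and let $\theta,\theta'\in\Theta$. If $\mu_j(\theta)=\mu_j(\theta')$ for all $j$, then $\theta'$ is a relabelling of $\theta$. In particular, the law of the sequence of gaps and measurements determines the model up to relabelling.
\end{theorem}

Let ${\rm dist}(\theta,\theta^0)$ be the least Euclidean distance from $\theta$ to a relabelling of $\theta^0$ of the same type as $\theta$. Set it to $\infty$ if there is no such relabelling.

\begin{theorem}\label{T3}
Let Assumption~\ref{A4} hold and let $\theta^0\in\Theta$ be the true model.

(i) There is $\alpha=\alpha(\theta^0,G)>0$ such that ${\rm dist}(\hat\theta_n,\theta^0)=O_p(n^{-\alpha})$. In particular, the estimated number of species is correct with probability tending to one.

(ii) For all $\theta^0$ outside a Lebesgue null subset of each type, one can take $\alpha=1/2$.
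\end{theorem}

\begin{remark}
By (i), setting to zero the estimated $a_{kl}$ of modulus below $1/\log n$ recovers the signed network with probability tending to one. No upper bound on $N$ is needed.
\end{remark}

\section{Implications for Real Data}

In the moving picture data \citep{caporaso} analysed by \citet{xu}, let $S$ be the sequenced species and let $I$ be the family Bacteroidaceae. If the species follow a stationary SGLV model satisfying our assumptions, the law of that one curve determines the interactions within and between all 107 families. Thus normalizing, merging and discarding taxa do not destroy identifiability.

Theorem~\ref{T1} also shows that these steps cannot be ignored when fitting. No model in $\Theta$ with fewer species reproduces the law of even one family's proportion. A model that treats each family as one species is therefore only an approximation to a species-level model. Note too that Assumption~\ref{A4} calls for the actual collection times, since times rounded to whole days do not satisfy it.

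The independence of the $B_k$ is essential. The following example adapts the Brownian Burke theorem of \citet{oconnell}. For $\lambda_1,\lambda_2>0$ and $a\ne0$, let
\begin{align*}
du_1&=\{\lambda_1-x_1+2a(\lambda_2-x_2)\}\,dt+dB_1+a\,dB_2,\\
du_2&=(\lambda_2-x_2)\,dt+dB_2 .
\end{align*}
The interaction matrix is Volterra--Lyapunov stable, $\tilde x=(\lambda_1,\lambda_2)$, and $a_{12}\ne0$. The stationary one-dimensional diffusion $u_2$ is reversible. Writing its equation in reversed time shows that
\[
\hat B(t)=u_2(t)-u_2(0)+\int_0^t(\lambda_2-x_2)\,d\tau=B_2(t)+2\int_0^t(\lambda_2-x_2)\,d\tau
\]
is a Brownian motion in its own filtration. Hence $du_1=(\lambda_1-x_1)dt+d\beta$, where $\beta=B_1+a\hat B$ is a Brownian motion of variance $1+a^2$. The stationary solution is given by
\[
x_1(t)^{-1}=\int_{-\infty}^t\exp\{\lambda_1(\tau-t)+\beta(\tau)-\beta(t)\}\,d\tau .
\]
So $x_1$ has exactly the law of a one-species model, and species 2 cannot be detected from it.

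\section{Conclusion}

One relative abundance identifies every part of an SGLV community that can influence it, and this part can be estimated consistently from widely spaced single reads.

Several questions remain. Exactly equal gaps are not covered by Theorem~\ref{T2}. We do not know whether Assumption~\ref{A3} can be removed, or which noise correlations can hide a species. The estimator is not designed for computation, and we give no bounds on the constants in Theorem~\ref{T3}. We expect them to be very large for species that act on the readout only through long chains. Quantifying this would show how many taxa a study of realistic length should follow.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Propositions}

We use the following fact several times. If $\nu$ is a stationary law, $f$ is smooth, and $\cL f$ and $\Gamma(f,f)$ are $\nu$-integrable, then
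\begin{equation}\label{zero}
\nu(\cL f)=0 .
\end{equation}
Indeed, by It\^o's formula, $f(x(1))-f(x(0))$ is integrable with mean $\nu(\cL f)$. Truncating $f$ at $\pm q$ gives a difference of mean zero, and dominated convergence applies as $q\to\infty$.

\begin{proof}[Proof of Proposition~\ref{P1}]
Work in a compact neighbourhood of the parameter on which Assumptions \ref{A1} and \ref{A2} hold with fixed $d$ and $\kappa$. We have $\cL(d\cdot x)\le C\|x\|-\kappa\|x\|^2$, and hence
\[
\cL(1+d\cdot x)^q\le C_q-(1+d\cdot x)^q,\qquad \cL\log(1+d\cdot x)\le C-c\|x\| .
\]
So $x$ does not explode, each open face of the closed orthant is invariant, and every stationary law has all moments. For a large constant $C_0$, the function
\[
\Phi=C_0\log(1+d\cdot x)-\sum_kd_k\tilde x_ku_k
\]
has bounded gradient and satisfies $\Phi\ge c\|u\|-C$ and $H:=\cL\Phi\le C-c\|x\|$. The function $H$ extends to the closed orthant, and is jointly continuous in $x$ and the parameter.

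Let $\nu$ be a stationary law on a proper open face, with mean $\bar x$. Applying \eqref{zero} to $u_k$ for the species present gives $\bar x_kb_k(\bar x)=0$ for all $k$. Applying it also to $\log(1+d\cdot x)$ gives
\begin{equation}\label{bdry}
\nu(H)=-\sum_kd_k\tilde x_kb_k(\bar x)=\sum_{k,l}d_ka_{kl}(\bar x_k-\tilde x_k)(\bar x_l-\tilde x_l)<0 .
\end{equation}
By decomposition over the faces, $\nu(H)<0$ for every stationary law on the boundary.

Let $J_T=\max\{\int_0^TH(x(t))dt,\,-T^2\}$. We claim that, for some integer $T$, $E_uJ_T\le-1$ for all parameters in the neighbourhood and all $\|u\|\ge T^3$. Otherwise choose a counterexample for each $T$, and pass to a subsequence along which the parameters converge. Since $J_T\le CT$ and $EJ_T>-1$, the event $\mathcal G_T=\{J_T>-T^2\}$ has probability tending to one. On it $\int_0^T\|x\|dt\le CT^2$, so $\sup_{t\le T}\|u(t)-u(0)\|=O_p(T^2)$.

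The measures $\nu_T(f)=T^{-1}E\{1_{\mathcal G_T}\int_0^Tf(x(t))dt\}$ satisfy $\nu_T(H)\ge-1/T$. They therefore have bounded first moments, and have a weak limit point $\nu$ of mass one on the closed orthant. The semigroup is Feller, jointly in $x$ and the parameter, so the Krylov--Bogolyubov argument shows that $\nu$ is stationary for the limiting parameter. Since $\|u(0)\|\ge T^3$, the law $\nu$ is carried by the boundary. Since $H$ is continuous and bounded above, $\nu(H)\ge0$. This contradicts \eqref{bdry} and proves the claim.

Fix such a $T$. Then $\Phi(u(T))-\Phi(u(0))$ is at most the bounded variable $J_T$ plus a martingale with bounded quadratic variation. A second-order expansion of the exponential gives, for small $\gamma>0$,
\[
P_Te^{\gamma\Phi}\le(1-\gamma/2)e^{\gamma\Phi}+C .
\]
By ellipticity, $P_T$ has a density that is bounded below on compact sets, uniformly in the parameter. Harris' theorem \citep{hairer} states that such a drift inequality, with minorization on a large enough sublevel set, gives a unique invariant law $\pi$ and
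\[
\|P_{jT}(u,\cdot)-\pi\|_{\rm TV}\le Ce^{-cj}\{1+e^{\gamma\Phi(u)}\},
\]
with constants depending only on those in the two hypotheses. The drift inequality gives $\pi(e^{\gamma\Phi})\le C$. By uniqueness $\pi$ is invariant for every $P_t$, and the distance to $\pi$ is non-increasing in $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
Fix a real point $(\theta^0,\delta^0)$. Let $U=\epsilon\,d\cdot x+(1+\|u\|^2)^{1/2}$, and let $\|\cdot\|_U$ be the norm of $L^2(e^{-U}du)$. On a ball $O\subset\R^N$, the operator $-\cL$ with Dirichlet conditions has the form
\[
\mathfrak a_\theta(f)=\int\Big\{\tfrac12\Gamma(f,\bar f)-(\beta\cdot\nabla f)\bar f\Big\}e^{-U}du,\qquad\beta=b+\tfrac12\Sigma\nabla U,\quad f\in H^1_0(O).
\]
At $\theta^0$, integration by parts gives
\[
{\rm Re}\,\mathfrak a_{\theta^0}(f)=\tfrac12\int\big\{\Gamma(f,\bar f)+({\rm div}\,\beta-\beta\cdot\nabla U)|f|^2\big\}e^{-U}du .
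\]
By Assumption~\ref{A1}, ${\rm div}\,\beta-\beta\cdot\nabla U\ge(\epsilon\kappa-C\epsilon^2)\|x\|^2-C(1+\|x\|)$. Fix $\epsilon$ small and put $\mathcal N(f)=\int\{\|\nabla f\|^2+(1+\|x\|^2)|f|^2\}e^{-U}du$. The form is linear in $(R,A,s)$, and each coefficient is bounded by $C\mathcal N(f)$. So, for all $\theta$ in a complex neighbourhood of $\theta^0$,
\[
{\rm Re}\,\mathfrak a_\theta(f)\ge c\,\mathcal N(f)-C\|f\|_U^2,\qquad|\mathfrak a_\theta(f)|\le C\mathcal N(f),
\]
uniformly in $O$. These are closed, uniformly sectorial forms that depend holomorphically on $\theta$. Their semigroups $P_z^O$ are therefore jointly holomorphic in $\theta$ and in $z$ in a fixed sector, with norm at most $e^{C{\rm Re}\,z}$ \citep[Sections VII.4, IX.1 and IX.2]{kato}. For real arguments they are the semigroups of the diffusion killed on leaving $O$.

Let $\varphi$ be a bounded probability density of compact support. For integers $j\ge1$, the functions
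\[
F_j^O(\theta,\delta)=\int\varphi\;P_j^OYP^O_{\delta_1}Y\cdots P^O_{\delta_m}Y\,du
\]
are holomorphic and bounded by $Ce^{Cj}$ on a fixed polydisc centred at $(\theta^0,\delta^0)$. As $O\uparrow\R^N$ they converge at real points. By Vitali's theorem they converge to a holomorphic function $F_j$ with the same bound. At real points, Proposition~\ref{P1} gives $|F_j-\Psi_m|\le Ce^{-cj}$.

We now use the two-constants theorem \citep[Section 4.3]{ransford}. A holomorphic function bounded by $C_2$ on a disc, and by $C_1\le C_2$ on its real diameter, is bounded by $C_1^{\omega}C_2^{1-\omega}$ on a smaller concentric disc. Here $\omega\to1$ as that disc shrinks. Applying this in each variable in turn gives $|F_{j+1}-F_j|\le Ce^{-cj/2}$ on a smaller polydisc that does not depend on $j$. There $F_j$ converges uniformly to a holomorphic extension of $\Psi_m$.
\end{proof}

\section{Proof of Theorems}

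Until the end of the proof of Theorem~\ref{T1}, $\theta$ and $\theta'$ are models in $\Theta$ whose readouts have the same law. Primes refer to the second model. A function is identified with the operator of multiplication by it, that is, with a differential operator of order zero. Then
\[
[\cL,f]=\Gamma(f,\cdot)+\cL f,\qquad[[\cL,f],g]=\Gamma(f,g).
\]
Let $\cA$ be the unital real algebra of \emph{pairs} of differential operators generated by $(\cL,\cL')$ and $(Y,Y')$. Their coefficients lie in the fields $\R(x)$ and $\R(x')$ of rational functions. Let $\mathcal F\subset\cA$ consist of the pairs in which both operators have order zero.

\begin{lemma}\label{L1}
If $(W,W')\in\cA$, then $\pi(W1)=\pi'(W'1)$. If $(f,f')\in\mathcal F$, then $f=0$ if and only if $f'=0$.
\end{lemma}

\begin{proof}
The polynomials in $x$ and in the proportions $x_k/\sum_{l\in S}x_l$, $k\in S$, form an algebra that contains $Y$ and is stable under every $\partial_k$. Its elements have all moments under $\pi$. Let $f$ belong to it, and let $\Xi$ be a bounded functional of the path up to time $t$. By It\^o's formula, the right derivative of $E\{\Xi f(x(t+\delta))\}$ at $\delta=0$ is $E\{\Xi\,\cL f(x(t))\}$. Apply this to
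\[
E\{Y(0)^{j_0}Y(\delta_1)^{j_1}\cdots Y(\delta_1+\dots+\delta_m)^{j_m}\},\qquad j_0,\dots,j_m\ge0,
\]
successively in $\delta_m,\dots,\delta_1$. The result is $\pi(Y^{j_0}\cL Y^{j_1}\cdots\cL Y^{j_m}1)$, which is therefore the same in both models. This proves the first claim. It gives $\pi(f^2)=\pi'(f'^2)$, and the second claim follows because $\pi$ and $\pi'$ have densities.
\end{proof}

Thus $\mathcal F$ is an integral domain. Its fraction field $K$ embeds in $\R(x)$ by the first component and in $\R(x')$ by the second. The set $\cB=\{f^{-1}W:0\ne f\in\mathcal F,\ W\in\cA\}$ is again an algebra of pairs. This follows by induction on the order from the identity $Wf^{-1}=f^{-1}W-f^{-1}[W,f]f^{-1}$. The pairs of order zero in $\cB$ are exactly the elements of $K$. In particular $K$ is closed under $\Gamma$, and $\Gamma$ and $\Gamma'$ agree on $K$.

Let $m$ now be the transcendence degree of $K$ over $\R$, and let $f_1,\dots,f_m$ be a transcendence basis. Let $\tilde K$ be the field of elements of $\R(x)$ that are algebraic over $K$. It is a finite extension of $K$, because $\R(x)$ is finitely generated. We aim to show that $\tilde K=\R(x)$.

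\begin{lemma}\label{L2}
There is an $m$-dimensional subspace $\cE\subseteq\R^N$, spanned by integer vectors, such that $g\in\R(x)$ lies in $\tilde K$ if and only if $\nabla g$ takes its values in $\cE$. Moreover $e_k-e_l\in\cE$ for all $k,l\in S$. The second model has a subspace $\cE'$ with the corresponding properties.
\end{lemma}

\begin{proof}
Write the $f_i$ in lowest terms. Let $O$ be the open set of full measure on which their denominators are nonzero and their gradients are independent. For $u\in O$ let $\cE_u$ be the span of the $\nabla f_i(u)$, and let $\cE$ be the span of all the $\cE_u$.

A vector $w$ is orthogonal to $\cE$ if and only if every $f_i$ is invariant under the translations $u\mapsto u+tw$. This holds if and only if, for each $i$, the product $p\cdot w$ is the same for all exponents $p$ in the numerator and denominator of $f_i$. Hence $\cE$ is spanned by integer vectors, and $O$ and $u\mapsto\cE_u$ are invariant under translation by $\cE^\perp$. By the Jacobian criterion for algebraic dependence, the first assertion follows once we show that $\cE_u$ is constant.

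We use the fact that a geodesic which starts horizontally in a Riemannian submersion stays horizontal \citep{oneill}. Here is a direct proof. Since $\Gamma(f_i,f_j)\in K$, we have $\nabla\Gamma(f_i,f_j)=\sum_qh_{ijq}\nabla f_q$ with $h_{ijq}$ smooth on $O$. Solve locally
\[
\dot u=\Sigma\,\xi,\qquad\dot\lambda_q=-\frac12\sum_{i,j}h_{ijq}(u)\lambda_i\lambda_j,\qquad\text{where }\xi=\sum_i\lambda_i\nabla f_i(u).
\]
Then $\dot\xi=\sum_q\dot\lambda_q\nabla f_q+\frac12\sum_{i,j}\lambda_i\lambda_j\nabla\Gamma(f_i,f_j)=0$. Consequently
\begin{equation}\label{geo}
\xi\in\cE_u\quad\Longrightarrow\quad\xi\in\cE_{u+t\Sigma\xi}\ \text{ for all small }t .
\end{equation}

Call $\xi\in\cE_u$ \emph{typical} if every integer vector orthogonal to $\Sigma\xi$ is orthogonal to $\Sigma\cE$. For an integer vector $p$ not orthogonal to $\Sigma\cE$, the expression $p^\T\Sigma\sum_i\lambda_i\nabla f_i$ is a nonzero rational function of $(x,\lambda)$. There are countably many such $p$. So we can fix $u\in O$ such that almost every $\xi\in\cE_u$ is typical.

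Let $\xi$ be typical. For $y\in O$, the condition $\xi\in\cE_y$ is the vanishing of certain minors. After clearing denominators, each minor is a finite sum $\sum_p\alpha_pe^{p\cdot y}$ over integer vectors $p$. By \eqref{geo}, this sum vanishes at $y=u+t\Sigma\xi$ for small $t$. Group its terms by the value of $p^\T\Sigma\xi$. Each group then sums to zero at $y=u$. Within a group the vectors $p$ agree as linear forms on $\Sigma\cE$, so the sum vanishes on all of $u+\Sigma\cE$. Typical vectors span $\cE_u$, and hence $\cE_y=\cE_u$ for $y\in O\cap(u+\Sigma\cE)$. Since $\R^N=\Sigma\cE\oplus\cE^\perp$, the space $\cE_y$ is constant on $O$.

Finally, let $w\in\cE^\perp$ and put $w_0=0$. Since $Y\in K$, it is invariant under $x_k\mapsto e^{w_k}x_k$. The fraction \eqref{readout} is in lowest terms, so $w$ is constant on $S$. Thus $e_k-e_l\in\cE$ for $k,l\in S$.
\end{proof}

The field $\tilde K$ may be larger than $K$, for instance when two hidden species play symmetric roles. We must therefore keep track of conjugates. Let $\Omega$ and $\Omega'$ be algebraic closures of $\R(x)$ and $\R(x')$. The derivations $\partial_k$ extend uniquely to them, with field of constants $\mathbb C$. An \emph{embedding} means a homomorphism $\iota$ of $\tilde K$ into $\Omega$ or $\Omega'$ that extends the given embedding of $K$. There are $[\tilde K:K]$ of each kind, and the inclusion of $\tilde K$ in $\Omega$ is one of them. A superscript $\iota$ refers to the model into which $\iota$ maps.

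The derivations $\partial/\partial f_i$ extend uniquely to $\tilde K$. Write $X_{,i}$ and $X_{,ij}$ for the resulting derivatives of $X\in\tilde K$. By uniqueness of extension, $\nabla(\iota X)=\sum_i\iota(X_{,i})\nabla(\iota f_i)$. Hence $\tilde K$ is closed under $\Gamma$, every embedding preserves $\Gamma$, and
\begin{equation}\label{chain}
[\cL^\iota,\iota X]=\sum_i\iota(X_{,i})[\cL^\iota,\iota f_i]+\frac12\sum_{i,j}\iota\{X_{,ij}\Gamma(f_i,f_j)\}.
\end{equation}

\begin{lemma}\label{L3}
For each embedding $\iota$ there is a linear bijection $M:\cE\to\cE^\iota$, isometric for the inner products given by $\Sigma$ and $\Sigma^\iota$, with the following properties.

(i) For integer $c\in\cE$, the vector $Mc$ is rational, and $\iota(x^c)$ is a nonzero complex multiple of the monomial with exponent $Mc$.

(ii) There is a bijection $\tau:S\to S^\iota$ such that $M(e_k-e_l)=e_{\tau k}-e_{\tau l}$ for $k,l\in S$. If $|S|\ge3$, then $s^\iota_{\tau k}=s_k$ for $k\in S$.
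\end{lemma}

\begin{proof}
(i) Let $c_1,\dots,c_m$ be a basis of the lattice $\cE\cap\mathbb Z^N$. Put $X_i=\iota(x^{c_i})$ and $w_i=\nabla X_i/X_i$. Since $X_i$ is algebraic over $K$, we have $w_i\in\cE^\iota\otimes\Omega^\iota$. Since $\iota$ preserves $\Gamma$,
\[
w_i^\T\Sigma^\iota w_j=c_i^\T\Sigma c_j .
\]
This matrix is constant and nonsingular, so the $w_i$ form a basis of $\cE^\iota\otimes\Omega^\iota$. The Jacobian matrix $H_i$ of $w_i$ is symmetric, and its columns lie in the same space.

The array $t_{ijq}=(\Sigma^\iota w_j)^\T H_i\Sigma^\iota w_q$ is symmetric in $j,q$. Differentiating the last display along $\Sigma^\iota w_q$ shows that it is antisymmetric in $i,j$. An array with both properties is zero. So $H_i=0$ and $w_i$ is constant. The product of the conjugates of $X_i$ over the field of complex rational functions is then a rational function whose logarithmic gradient is a positive integer multiple of $w_i$. A rational function with constant logarithmic gradient is a monomial. Hence $w_i$ is rational, and $X_i$ is a multiple of the monomial with exponent $w_i$. Define $Mc_i=w_i$.

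(ii) Fix $l\in S$ and put $z_k=\iota(x_k/x_l)$. Then $\sum_Iz_k/\sum_Sz_k=Y^\iota$. For a suitable $q$, both sides are fractions over the ring of complex Laurent polynomials in the $q$th roots of the variables. This ring is a unique factorization domain whose units are the nonzero multiples of monomials.

On each side, the numerator and denominator are non-proportional affine forms in monomials with linearly independent exponents. Such monomials define a submersion of the complex torus. So the common zeros of the two forms have codimension at least two, and both fractions are in lowest terms. The denominators therefore differ by a unit, and comparing their exponents gives $\tau$. Isometry gives $s_k+s_l=s^\iota_{\tau k}+s^\iota_{\tau l}$ for all distinct $k,l\in S$. For $|S|\ge3$ these equations force $s_k=s^\iota_{\tau k}$.
\end{proof}

A \emph{word} $w$ is a real noncommutative polynomial in a symbol $\cL$ and elements of $\tilde K$. Let $w^\iota$ be the operator obtained by substituting $\cL^\iota$ for $\cL$ and $\iota X$ for each $X\in\tilde K$.

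\begin{lemma}\label{L4}
If $w^\iota$ has order zero for every embedding $\iota$, then there is $g\in\tilde K$ such that $w^\iota=\iota(g)$ for every $\iota$.
\end{lemma}

\begin{proof}
Let $(\omega_j)$ be a basis of $\tilde K$ over $K$. Consider the families $(\sum_j\iota(\omega_j)W_j^\iota)_\iota$ with $W_j\in\cB$, where $W_j^\iota$ is the appropriate component of the pair $W_j$. They include the identity and are stable under left multiplication by elements of $\tilde K$. By \eqref{chain}, they are also stable under left multiplication by $\cL$. So $(w^\iota)_\iota$ is such a family.

The square matrix $(\iota(\omega_j))$ is invertible as $\iota$ runs over the embeddings into $\Omega$, and likewise for $\Omega'$. Hence both components of every $W_j$ have order zero, and $W_j\in K$. Take $g=\sum_j\omega_jW_j$.
\end{proof}

The next lemma uses the Lotka--Volterra form of the drift.

\begin{lemma}\label{L5}
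We have $\cE=\R^N$ and $\cE'=\R^{N'}$. Hence $N=N'$ and $\tilde K=\R(x)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of words.} For any vector $c$ put $v=\Sigma c$, $\eta=A^\T c$ and $D_c=v\cdot\nabla+c\cdot b$. If $c\in\cE$ is an integer vector, then
\[
D_c=x^{-c}[\cL,x^c]-\tfrac12c^\T\Sigma c
\]
is a word. By Lemma~\ref{L3}, an embedding turns it into the operator $D_{Mc}$ of the target model.

The operator $D_c$ generates the group $\mathcal U_tf(u)=e^{F_t(u)}f(u+tv)$, where
\[
F_t=t\,c\cdot R+\sum_i\eta_ix_i\epsilon_i,\qquad\epsilon_i=\begin{cases}(e^{v_it}-1)/v_i,&v_i\ne0,\\ t,&v_i=0.\end{cases}
\]
Put $b_i^t=R_i+\sum_ja_{ij}x_je^{v_jt}$. Conjugating first by the translation and then by $e^{F_t}$ gives
\begin{equation}\label{conj}
\mathcal U_t\cL\,\mathcal U_{-t}=\frac12\sum_is_i\partial_i^2+\sum_i(b_i^t-s_i\eta_ix_i\epsilon_i)\partial_i+\sum_i\eta_ix_i\epsilon_i\Big(\frac{s_i}2\eta_ix_i\epsilon_i-\frac{s_i}2-b_i^t\Big).
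\end{equation}
Write the right side as a finite sum $\sum t^je^{\lambda t}\cL^c_{j,\lambda}$ over $j\in\{0,1,2\}$ and real $\lambda$. The terms of positive order depend on $t$ only through $1$, $t$ and the $e^{v_it}$. So $\cL^c_{2,0}$ always has order zero, and so does $\cL^c_{0,\lambda}$ for $\lambda\notin\{0,v_1,\dots,v_N\}$.

For a polynomial $q$, applying $q(d/dt)$ to \eqref{conj} at $t=0$ gives
\[
q({\rm ad}\,D_c)\cL=\sum_{j,\lambda}q^{(j)}(\lambda)\cL^c_{j,\lambda},\qquad{\rm ad}\,D_c=[D_c,\cdot\,].
\]
There are finitely many embeddings, so finitely many exponents $\lambda$ occur in all. By Hermite interpolation, for each $(j,\lambda)$ there is one word whose value under every embedding is the coefficient $\cL^{Mc}_{j,\lambda}$ of the target model. If all these values have order zero, then Lemma~\ref{L4} gives $\cL^c_{j,\lambda}\in\tilde K$.

\emph{Step 2: if $k\ge1$, $e_k\in\cE$ and $a_{kl}\ne0$, then $e_l\in\cE$.} Take $c=e_k$, so that $v_l=0$ and $\eta_l=a_{kl}$ for $l\ne k$. By Step~1,
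\[
\cL^c_{2,0}=\frac12\sum_{l\ne k}s_la_{kl}^2x_l^2\in\tilde K .
\]
The values of its gradient span the $e_l$ with $l\ne k$ and $a_{kl}\ne0$. Lemma~\ref{L2} gives the claim.

Every species is upstream, and $\cE$ contains $e_k-e_l$ for $k,l\in S$. It therefore remains to find one $k\in S\setminus\{0\}$ with $e_k\in\cE$. If $0\in S$ this is immediate, so suppose $0\notin S$.

\emph{Step 3: recovering an absolute abundance.} Choose $k,l$ as in Assumption~\ref{A3} and let $c=e_k-e_l$. Then $v=s_ke_k-s_le_l$ and $\eta_k=a_{kk}-a_{lk}$. In \eqref{conj}, the exponent $2s_k$ arises only from the terms in $x_k^2$. So
\[
g:=\cL^c_{0,2s_k}=\frac{\eta_k(\eta_k-2a_{kk})}{2s_k}\,x_k^2=\frac{a_{lk}^2-a_{kk}^2}{2s_k}\,x_k^2\ne0 .
\]
If $g\in\tilde K$, then $e_k\in\cE$ and we are done.

Under an embedding, $Mc=e_{\tau k}-e_{\tau l}$. The terms of positive order in the target model then carry only the exponents $0$, $s^\iota_{\tau k}$ and $-s^\iota_{\tau l}$. Thus $\cL^{Mc}_{0,2s_k}$ has order zero unless
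\begin{equation}\label{res}
s^\iota_{\tau k}=2s_k .
\end{equation}
If $|S|\ge3$, Lemma~\ref{L3}(ii) excludes \eqref{res}. If $|S|=2$, then $x^c$ is $Y/(1-Y)$ or its reciprocal, so it lies in $K$. Every embedding into $\Omega$ then fixes $x^c$, which excludes \eqref{res} for these embeddings. When $\theta'=\theta$, the same applies to the embeddings into $\Omega'$. This proves the lemma whenever the two models are equal. In general it leaves only the case where $|S|=2$ and \eqref{res} holds for the embeddings into $\Omega'$.

\emph{Step 4: the remaining case.} We first show that
\begin{equation}\label{faith}
(0,W')\in\cB\quad\Longrightarrow\quad W'=0 .
\end{equation}
After clearing a denominator, we may assume $(0,W')\in\cA$. The lemma has been proved for the pair $(\theta',\theta')$. So the algebra generated by $\cL'$ and $Y'$ contains $N'$ algebraically independent functions, and each is the second component of an element of $\cA$.

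Suppose $W'$ has order $p\ge1$ and principal symbol $\varsigma(u,\xi)$. For a function $f'$, the symbol of order $p-1$ of $[W',f']$ is $\nabla f'\cdot\nabla_\xi\varsigma$. This is nonzero for at least one of the $N'$ functions, and $(0,[W',f'])\in\cA$. Starting from any $W'\ne0$, we thus reach a pair $(0,g')\in\mathcal F$ with $g'\ne0$. This contradicts Lemma~\ref{L1}, and proves \eqref{faith}.

Now let $j=\tau k$, so that $s'_j=2s_k$ and $j\ne0$. Since $x^c\in K$, the word from Step~3 defines a pair $(g,\zeta)\in\cB$. By \eqref{conj}, $\zeta=x'_j\,a\cdot\nabla+{}$(a function), for a constant vector $a$. In the first model,
\[
[[\cL,g],g]=\Gamma(g,g)=4s_kg^2 .
\]
By \eqref{faith}, $[[\cL',\zeta],\zeta]=4s_k\zeta^2$ in the second. But modulo operators of order at most one, $[\cL',\zeta]\equiv s_j'\partial_j\circ\zeta$, and so
\[
[[\cL',\zeta],\zeta]\equiv s'_j[\partial_j,\zeta]\,\zeta\equiv s'_j\zeta^2=2s_k\zeta^2 .
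\]
Hence $\zeta^2$ has order at most one, which forces $a=0$. The word therefore has order zero under every embedding, and $g\in\tilde K$.

This proves $\cE=\R^N$. Exchanging the models gives $\cE'=\R^{N'}$, and both spaces have dimension $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{L5}, each $D_k:=D_{e_k}=s_k\partial_k+b_k$ is a word. So are
\begin{align}
[D_k,D_l]&=s_ka_{lk}x_k-s_la_{kl}x_l,\label{curl}\\
V:=\sum_ks_k^{-1}D_k^2-2\cL&=\sum_k\big(b_k^2/s_k+\partial_kb_k\big).\label{pot}
\end{align}
Under an embedding, \eqref{curl} becomes $[D_{Me_k},D_{Me_l}]$, which has order zero. The operator $D_c$ is linear in $c$, so the sum of the $D_c^2$ over an orthonormal basis does not depend on the basis. Since $M$ is an isometry, \eqref{pot} becomes the function $V$ of the target model. Thus Lemma~\ref{L4} applies to all these words.

Fix an embedding $\iota$ into $\Omega'$. Then $\iota(V)=V'$. The polynomial $V$ is quadratic, and the coefficient of $x_l^2$ is $\sum_ka_{kl}^2/s_k>0$. So the convex hull of its exponents and the origin is the simplex with vertices $0,2e_1,\dots,2e_N$. The same holds for $V'$. The linear bijection $M$ maps the first simplex onto the second, and therefore permutes the $e_k$.

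Relabel $\theta'$ so that $M$ is the identity. Then $s=s'$ and $\iota(x_k)=\chi_kx'_k$ with $\chi_k\in\mathbb C\setminus\{0\}$. Comparing coefficients of $x_k'^2$ in $\iota(V)=V'$ gives $\chi_k^2>0$, so $\chi_k$ is real. Lemma~\ref{L4} applied to \eqref{curl} gives $a'_{kl}=a_{kl}\chi_l$ for $k\ne l$.

Put $\tilde b_k(x)=R'_k+\sum_la'_{kl}x_l/\chi_l$, so that $\iota(\tilde b_k)=b'_k$. The difference $\tilde b_k-b_k$ is a real affine function of $x_k$ alone. Hence $\tilde b-b=\Sigma\nabla\psi$, where $\psi$ is a real linear combination of the $u_k$ and $x_k$. The identity $\iota(V)=V'$ now reads
\[
0=\sum_k\big\{(\tilde b_k^2-b_k^2)/s_k+\partial_k(\tilde b_k-b_k)\big\}=2\cL\psi+\Gamma(\psi,\psi).
\]
Integrating against $\pi$ and using \eqref{zero} gives $\pi\{\Gamma(\psi,\psi)\}=0$. So $\tilde b=b$. That is, $R'=R$ and $a'_{kl}=a_{kl}\chi_l$ for all $k,l$.

Finally, $\iota(Y)=Y'$, and both fractions are in lowest terms. So $I=I'$, $S=S'$, and $\chi$ is constant on $S$, with $\chi_0=1$. The normalization \eqref{units} then gives $\chi_k=1$ for every $k$, and $\theta'=\theta$.
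\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
For each $m$, the finite measures $\Psi_m(\theta;\cdot)G^{\otimes m}$ and $\Psi_m(\theta';\cdot)G^{\otimes m}$ agree on all rational boxes, so they are equal. By continuity, the two functions agree on $({\rm supp}\,G)^m\cap\R^m_+$. They are analytic by Proposition~\ref{P2}, and the support has an accumulation point in $(0,\infty)$. The identity theorem, applied to one variable at a time, shows that they agree on $\R_+^m$.

Letting some of the $\delta_i$ tend to zero shows that all joint moments of $Y$ and $Y'$ agree. The two processes are bounded and continuous, so they have the same law. Theorem~\ref{T1} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Each summand of $\hat\mu_j$ lies in $[0,1]$ and has mean $\mu_j(\theta^0)$. Consider two summands whose indices differ by $m_j+q$, with $q\ge1$. They involve distinct specimens, so each $Z_i$ may be replaced by $Y(t_i)$ in their covariance. By the Markov property and Proposition~\ref{P1}, this covariance is at most $C(Ee^{-c\Delta_1})^q$ in modulus. Hence ${\rm var}(\hat\mu_j)\le C(j+1)/n$. The bias is at most $(j+1)/n$. Summing over $j$ gives $\rho_n(\theta^0)=O_p(n^{-1/2})$.

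Put $\rho(\theta)=\sum_j2^{-j}|\mu_j(\theta)-\mu_j(\theta^0)|$. This function is continuous, and by Theorem~\ref{T2} it vanishes only at the finitely many relabellings of $\theta^0$. Let $\mathcal K$ be the first box that contains one of them. On the finitely many earlier boxes, $\rho$ is bounded away from zero. So, with probability tending to one, the estimator selects $\mathcal K$, and then
\begin{equation}\label{rate}
\rho(\hat\theta_n)\le2\rho_n(\theta^0)=O_p(n^{-1/2}).
\end{equation}

(i) The $\mu_j$ are real analytic by Proposition~\ref{P2}, since each $Q_j$ is compact. The ring of germs of analytic functions along a compact box is Noetherian \citep{frisch}. So finitely many of the functions $\mu_j-\mu_j(\theta^0)$ have the same common zeros in $\mathcal K$ as all of them.

The {\L}ojasiewicz inequality \citep[Theorem 6.4]{bm} states that, if $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|f|\ge c|g|^p$ for some $p>0$. Let $f$ be the sum of the moduli of those finitely many functions, and let $g={\rm dist}(\cdot,\theta^0)$. This gives $\rho\ge c\,{\rm dist}(\cdot,\theta^0)^p$ on $\mathcal K$. By \eqref{rate}, assertion (i) holds with $\alpha=1/(2p)$.

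(ii) Fix a connected component of a type, and choose a point in it where the rank of the differentials $(d\mu_j)_j$ is largest. Choose finitely many $\mu_j$ whose differentials form a basis of the span there. Near that point, every $\mu_j$ is constant on the connected level manifolds of the chosen functions. By Theorem~\ref{T2} these manifolds are finite sets, so the rank is full.

Some Jacobian determinant of the $\mu_j$ is therefore a nonzero analytic function on the component, and its zeros form a null set. Remove these null sets, for the countably many components, together with their relabellings. If $\theta^0$ remains, then $\rho\ge c\,{\rm dist}(\cdot,\theta^0)$ near each relabelling of $\theta^0$, and by compactness on all of $\mathcal K$. Now \eqref{rate} gives $\alpha=1/2$.
\end{proof}

\end{document}
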